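# Three Thresholds for the Consistency of Wavelet Deconvolution under Growing Severely Ill-Posed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the levels $\sigma_1\le\sigma_2\le\cdots$ of known heteroscedastic errors may grow if a density with prescribed tails is to remain consistently estimable. The errors are severely ill-posed of exact order $\alpha$ and have, after scaling, a bounded fractional moment. For every regular restriction on the left and right tails we find the necessary and sufficient condition, and only three conditions occur. The middle one, $\sum_n(\ln n)^{1/\alpha}/(n\sigma_n)=\infty$, governs nonnegative variables. It allows normal errors to grow like $(\ln n)^{3/2}$, whereas $(\ln n)^{1/2}$ is already too fast for unrestricted densities. When the relevant condition holds, a linear wavelet estimator is consistent in mean and almost surely for every $L^p$ density of the class ($1\le p<\infty$). When it fails, two mutually singular densities give almost the same law to the whole sequence of observations.

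**Key words:** Consistency, deconvolution, heteroscedastic error, logarithmic integral, tail condition, wavelet.

## 1. Introduction

In measurement error problems one often knows something about the tails of the unobserved variable, for example that it is nonnegative. This paper determines how much additional noise such knowledge allows one to tolerate.

We observe the first $n$ terms of the sequence
$$Y_l=X_l+\varepsilon_l,\qquad l=1,2,\cdots. \tag{1.1}$$
All variables on the right are independent, the $X_l$ have a common unknown density $f_X$, and $\varepsilon_l$ has a known density $f_{\varepsilon_l}$. For a finite measure $\lambda$ put $\lambda^{\rm ft}(t):=\int e^{-itx}d\lambda(x)$. Integrable functions are identified with measures, and $\lesssim$ denotes an inequality up to a constant factor.

The noise is severely ill-posed with levels $0<\sigma_1\le\sigma_2\le\cdots$, that is,
$$|f_{\varepsilon_l}^{\rm ft}(t)|\gtrsim\exp\{-c_0|\sigma_lt|^\alpha\} \tag{1.2}$$
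uniformly in $l$ and $t$, where $c_0,\alpha>0$. Ordering the levels loses no generality (Remark 4.3). For the impossibility results we assume that, for some $c_1>0$ and $0<\delta\le1$, uniformly in $l$ and $t$,
$$|f_{\varepsilon_l}^{\rm ft}(t)|\lesssim\exp\{-c_1|\sigma_lt|^\alpha\},\qquad E|\varepsilon_l/\sigma_l|^\delta\lesssim1. \tag{1.3}$$
Both assumptions hold for symmetric $\alpha$-stable errors of scale $\sigma_l$, including normal ($\alpha=2$) and Cauchy ($\alpha=1$) errors.

A *tail function* is a continuous nondecreasing map $\omega_0:[0,\infty)\to[0,\infty]$ with $\omega_0(0)=0$. It is *regular* if $\omega_0(x)/x^\beta$ is eventually monotone for each $\beta>0$. Given tail functions $\omega_-$ and $\omega_+$, set $\omega(\pm x):=\omega_\pm(x)$ for $x\ge0$, and call $\omega$ regular if both are. Let $\mathcal M_\omega$ be the set of complex measures $\lambda$ such that
$$\int e^{\omega(cx)}\,d|\lambda|(x)<\infty\quad\text{for some }c>0,$$
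and let $\mathcal F_\omega$ be the set of probability densities in $\mathcal M_\omega$. Thus $\omega_+\equiv0$ leaves the right tail free, while an eventually infinite $\omega_-$ means that $X_l$ is bounded below. Since $\omega(\frac{x+y}2)\le\omega(x)+\omega(y)$, the set $\mathcal M_\omega$ is invariant under translations, positive dilations and convolution with compactly supported integrable functions.

Define
$$I_\pm:=\int_1^\infty\frac{\omega_\pm(x)}{x^2}dx,\qquad J_\pm:=\int_1^\infty\frac{\omega_\pm(x)}{x^{3/2}}dx,\qquad \tau_n:=\frac{(\ln n)^{1/\alpha}}{\sigma_n}\quad(n\ge2).$$
Each $\omega$ has exactly one of the following types, and to each type we attach a condition on the noise.

| Type | Tails | Condition on the noise |
|---|---|---|
| 1 | $\max I_\pm<\infty$ | (C1) $\ \sup_n\tau_n=\infty$ |
| 2 | $\max I_\pm=\infty$, $\ \min J_\pm<\infty$ | (C2) $\ \sum_n\tau_n/n=\infty$ |
| 3 | $\max I_\pm=\infty$, $\ \min J_\pm=\infty$ | (C3) $\ \sup_n n^{\beta}\tau_n=\infty$ for every $\beta>0$ |

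Our main result, Theorem 4.1, says that under (1.2), (1.3) and for regular $\omega$, a consistent estimator on $\mathcal F_\omega$ exists if and only if the condition in the corresponding row holds.

**Example 1.1.** Let $\omega_\pm(x)=x^{\beta_\pm}$ with $\beta_-\ge\beta_+>0$. The type is 1 if $\beta_-<1$. If $\beta_-\ge1$, the type is 2 for $\beta_+<1/2$ and 3 for $\beta_+\ge1/2$. So the admissible noise does not change gradually as the tails become lighter. It jumps twice.

**Example 1.2.** Take normal errors with $\sigma_n=\ln^\kappa(n+1)$, $\kappa\ge0$. The class of all densities admits a consistent estimator exactly when $\kappa<1/2$, and the class of all densities on $[0,\infty)$ exactly when $\kappa\le3/2$. For Cauchy errors these ranges are $\kappa<1$ and $\kappa\le2$. If $X_l\ge0$ and $Ee^{c\sqrt{X_l}}<\infty$ for some $c>0$, then every growth $\sigma_n=n^{o(1)}$ is admissible. No positive power of $n$ is admissible, even for densities on $[0,1]$.

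Devroye [1] studied consistency for identically distributed errors. For the model (1.1), Delaigle & Meister [2] obtained optimal rates by the kernel method, and Chesneau & Fadili [3] gave a wavelet estimator. Zeng & Wang [4] proved mean $L^p$ consistency of a truncated wavelet estimator under (1.2) and a polynomial bound on the tails of $f_X$. Their proof uses $\sum_l\exp\{-c_0\sigma_l^{2\alpha}\}=\infty$, and this pairing of a tail assumption with a growth assumption suggested our question.

The closest result is Theorem 3.3 of [2]. For symmetric stable errors with $\alpha\ge1$, it shows that the kernel estimator is consistent if $\sum_l\exp\{-(\sigma_lt)^\alpha\}=\infty$ for all $t>0$, and that otherwise no estimator is consistent over large Sobolev balls. For ordered levels this condition is (C1). We find exactly which regular tail restrictions leave it necessary, and the two conditions that replace it for all the others. To our knowledge, these criteria and the classification are new. Their analytic ingredients are largely classical and are credited where they are used.

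## 2. Wavelet Estimator

This section constructs the estimator, assuming a uniqueness property that is studied in Section 3.

Let $\varphi$ be Meyer's scaling function, a real Schwartz function. Put $\varphi_{jk}(x):=2^{j/2}\varphi(2^jx-k)$ and, for $f\in L^p(\mathbb R)$, $\alpha_{jk}:=\int f\varphi_{jk}$. For $1\le p<\infty$, the projections $P_jf:=\sum_k\alpha_{jk}\varphi_{jk}$ converge to $f$ in $L^p$ (see [5]). Truncating them requires no tail condition.

**Lemma 2.1.** *Let $T_jf:=\sum_{|k|\le4^j}\alpha_{jk}\varphi_{jk}$. Then $\|T_jf-f\|_p\to0$ for $f\in L^p(\mathbb R)$, $1\le p<\infty$.*

**Proof.** The kernel of $T_j$ is bounded by $2^j\sum_k|\varphi(2^jx-k)\varphi(2^jy-k)|$, whose integrals in $x$ and in $y$ are uniformly bounded. Hence the $T_j$ are uniformly bounded on $L^p$, and we may assume that $f$ is continuous with compact support. For large $j$ and $|k|>4^j$ we then have $|\alpha_{jk}|\lesssim2^{j/2}|k|^{-3}$. Since $\|\varphi_{jk}\|_p\lesssim2^{j/2}$, it follows that $\|P_jf-T_jf\|_p\lesssim2^j16^{-j}\to0$. □

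Put $a:=(4c_0)^{-1/\alpha}$ and
$$\hat\chi_n(t):=\frac1n\sum_{l=1}^n\frac{e^{-itY_l}}{f_{\varepsilon_l}^{\rm ft}(t)}.$$
This is an unbiased estimator of $f_X^{\rm ft}(t)$. For $l\le n$ and $|t|\le a\tau_n$, (1.2) gives $|f_{\varepsilon_l}^{\rm ft}(t)|\gtrsim n^{-1/4}$. Bounding the variance, we obtain
$$E|\hat\chi_n(t)-f_X^{\rm ft}(t)|\lesssim n^{-1/4},\qquad|t|\le a\tau_n. \tag{2.1}$$
Accordingly, we call a complex measure $\lambda$ *flat* if
$$\sup_{|t|\le a\tau_n}|\lambda^{\rm ft}(t)|\lesssim n^{-1/4},\qquad n\ge2.$$

When $\tau_n\to0$, the bands in (2.1) shrink to the origin, so the wavelet coefficients have to be found by extrapolation. For compactly supported densities and identically distributed errors, Meister [6] used extrapolation of the characteristic function. We extrapolate from many bands at once, using the duality between linear estimation and two-point bounds that is familiar from Donoho [7] and Polyanskiy & Wu [8].

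**Lemma 2.2.** *Suppose that $\omega$ is finite and that $\mathcal M_\omega$ contains no nonzero flat measure. Then for $j\ge1$ and $k\in\mathbb Z$ there are functions $u_n=u_{n,j,k}\in L^1[-a\tau_n,a\tau_n]$, $n\ge2$, only finitely many of them nonzero, such that*
$$\sum_nn^{-1/4}\|u_n\|_1\le16^{-j},\qquad\Big|\varphi_{jk}(x)-\sum_nu_n^{\rm ft}(x)\Big|\le16^{-j}e^{\omega(x/j)}\quad(x\in\mathbb R). \tag{2.2}$$

**Proof.** Consider the functions $e^{-\omega(x/j)}\sum_nu_n^{\rm ft}(x)$, where the sum is finite and satisfies the first inequality in (2.2). They form a convex balanced subset $\mathcal C$ of $C_0(\mathbb R)$. It suffices to show that its closure contains $e^{-\omega(x/j)}\varphi_{jk}(x)$.

If it does not, the Hahn–Banach and Riesz theorems give a complex measure $\mu\ne0$ with $|\int g\,d\mu|\le1$ for all $g\in\mathcal C$. Then $d\lambda:=e^{-\omega(x/j)}d\mu$ defines a nonzero element of $\mathcal M_\omega$. For $u$ supported in $[-a\tau_n,a\tau_n]$ with $\|u\|_1\le16^{-j}n^{1/4}$, we have
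$$\Big|\int u(t)\lambda^{\rm ft}(t)\,dt\Big|=\Big|\int u^{\rm ft}\,d\lambda\Big|\le1.$$
Thus $|\lambda^{\rm ft}|\le16^jn^{-1/4}$ on that interval for every $n$. So $\lambda$ is flat, a contradiction. □

Under the assumptions of Lemma 2.2, define
$$\hat\alpha_{jk}:=\operatorname{Re}\sum_n\int u_{n,j,k}(t)\hat\chi_n(t)\,dt.$$
This is a finite sum of bounded functions of single observations. Choose integers $n_1<n_2<\cdots$ such that the $\hat\alpha_{jk}$ with $|k|\le4^j$ depend only on $Y_1,\cdots,Y_{n_j}$. Our linear wavelet estimator is
$$\hat f_n:=\sum_{|k|\le4^j}\hat\alpha_{jk}\varphi_{jk}\qquad\text{for }n_j\le n<n_{j+1}, \tag{2.3}$$
with $\hat f_n:=0$ for $n<n_1$.

**Lemma 2.3.** *Under (1.2) and the assumptions of Lemma 2.2, $\|\hat f_n-f_X\|_p\to0$ in mean and almost surely, for all $1\le p<\infty$ and $f_X\in\mathcal F_\omega\cap L^p(\mathbb R)$.*

**Proof.** Choose $c>0$ with $\int e^{\omega(cx)}f_X(x)dx<\infty$. For $j\ge1/c$, (2.1) and (2.2) give
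$$E|\hat\alpha_{jk}-\alpha_{jk}|\le\sum_n\int|u_n|\,E|\hat\chi_n-f_X^{\rm ft}|+\int\Big|\varphi_{jk}-\sum_nu_n^{\rm ft}\Big|f_X\lesssim16^{-j}.$$
Hence $E\|\hat f_{n_j}-T_jf_X\|_p\lesssim4^j2^{j/2}16^{-j}\le2^{-j}$. This bound is summable, so $\|\hat f_{n_j}-T_jf_X\|_p\to0$ in mean and almost surely. Lemma 2.1 finishes the proof. □

## 3. Flat Measures

This section decides when nonzero flat measures exist. We use two facts from [9, Theorems 1.3.5 and 1.3.8].

**(F1)** If $1\le y_1\le y_2\le\cdots$ and $\sum1/y_r<\infty$, there is a nonzero real $\gamma\in C^\infty(\mathbb R)$, supported in $[1,2]$, with $|\gamma^{(r)}|\le C^{r+1}y_1\cdots y_r$ for all $r\ge0$.

**(F2)** (Denjoy–Carleman) Let $0<s_1\le s_2\le\cdots$ and $\sum1/s_r=\infty$. If a smooth function $G$ on an interval satisfies $|G^{(r)}|\le C^{r+1}s_r^r$ for $r\ge1$ and vanishes with all its derivatives at one point, then $G\equiv0$.

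For $t>0$ let
$$m(t):=\sup\{\ln n:\ n\ge2,\ \tau_n\ge t\},\qquad\sup\emptyset:=0.$$
This nonincreasing function is, roughly, the logarithm of the number of observations that are useful at frequency $t$. The first lemma identifies (C2) with the divergence of a logarithmic integral of Szegő's type.

**Lemma 3.1.** *If (C2) fails, then $\int_0^\infty m<\infty$. If (C2) holds, then $\int_0^\eta m=\infty$ for every $\eta>0$.*

**Proof.** Since the levels are ordered, $\tau_l\ge2^{-1/\alpha}\tau_n$ for $\sqrt n\le l\le n$. Therefore
$$\sum_{l\ge2}\frac{\mathbf 1\{\tau_l\ge t\}}l\le m(t)\lesssim\sum_{l\ge2}\frac{\mathbf 1\{2^{1/\alpha}\tau_l\ge t\}}l.$$
Integration shows that $\int_0^\infty m$ and $\sum\tau_l/l$ converge together. If $\tau_n\not\to0$, then $m=\infty$ near the origin. If $\tau_n\to0$, then $m$ is finite and vanishes for large $t$, so any divergence occurs at the origin. □

The next lemma is a Phragmén–Lindelöf statement of the kind that underlies Vul's uniqueness theorem for cosine transforms (see Sodin [10]). We prove the form that we need.

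**Lemma 3.2.** *Let $\omega_0$ be a regular tail function with $\int_1^\infty\omega_0(u)u^{-2}du=\infty$. Let $\rho$ be a positive measure on $[0,\infty)$ with $\int e^{\omega_0(cu)}d\rho(u)<\infty$ for some $c>0$. Then $\Phi(x):=\int e^{|x|\sqrt u}d\rho(u)$ is finite for all real $x$. If an entire function $G$ is bounded on the real axis and satisfies $|G(x+iy)|\le\Phi(x)$, then $G$ is constant.*

**Proof.** We may take $c=1$. If $\omega_0(u)/u$ is eventually nondecreasing, we may replace $\omega_0$ by a linear function. In any case $\omega_0(u)/u^{3/4}$ is unbounded, hence eventually nondecreasing. So we can assume that, for $u\ge u_0\ge1$, the function $\zeta(u):=\omega_0(u)/u$ is finite and nonincreasing and $\omega_0(u)\ge u^{2/3}$.

Put $\ell(x):=1+1/\zeta(\max\{x,u_0\}^6)$. Treating $u\le u_0$, $u_0\le u\le x^6$ and $u\ge x^6$ separately gives
$$x\sqrt u-\omega_0(u)\le x^2\ell(x)\qquad(x\ge u_0,\ u\ge0).$$
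In particular $\Phi$ is finite. The function $\ell$ is nondecreasing, and $\int^\infty\zeta(u)du/u=\infty$ implies
$$\sum_{k\ge1}\frac1{\ell(8^kR)}=\infty\qquad(R>0). \tag{3.1}$$
For a large constant $M$, the subharmonic function $U:=\ln^+(|G|/M)$ vanishes on both axes and satisfies $U(x+iy)\le x^2\ell(|x|)$. We show that $U=0$ in the first quadrant. The other quadrants are symmetric, and Liouville's theorem then applies.

Let $Q_R:=(0,R]^2$ and $L(R):=\sup_{Q_R}U/(xy)$. In the quarter disc of radius $2R$, the harmonic measure of the arc is $\lesssim xy/R^2$ on $Q_R$, as the map $v\mapsto v^2$ shows. Hence $L(R)\le C_1\ell(2R)$ with an absolute constant $C_1$.

Suppose that $L:=L(R)>0$, and put
$$\kappa:=\min\Big\{\frac1{50},\frac1{4C_1}\Big\},\qquad x_0:=\frac{\kappa RL}{\ell(2R)}\le\frac R4.$$
The function $D:=Lxy-U$ is nonnegative and superharmonic in $Q_R$. On the line $x=x_0$ it is at least $Lx_0y-\kappa Lx_0R$. The minimum principle on $[x_0,R]\times[0,R]$ therefore gives
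$$D\ge Lx_0R\left\{\frac1\pi\sin\frac{\pi y}R\cdot\frac{\sinh(\pi-\pi x/R)}{\sinh\pi}-\kappa\right\}.$$
On $[R/4,R/2]^2$ the first term in braces exceeds $1/25$, so $D\ge\kappa Lx_0R$ there.

Let $H$ be the harmonic measure of $[1/4,1/2]^2$ in the rest of the unit square. It is positive and harmonic in the quarter disc of radius $1/4$ and vanishes on its two radii. By the same map $v\mapsto v^2$, we have $H\gtrsim xy$ on $Q_{1/8}$. Comparing $D(v)$ with $\kappa Lx_0R\,H(v/R)$, we get $D\ge c_2L^2xy/\ell(2R)$ on $Q_{R/8}$, with an absolute constant $c_2>0$. Thus
$$L(R/8)\le L(R)-c_2L(R)^2/\ell(2R).$$
Whenever $L(R/8)>0$, it follows that
$$\frac1{L(R/8)}-\frac1{L(R)}\ge\frac{c_2}{\ell(2R)}.$$
If $L(R_0)>0$ for some $R_0$, summing over $R=8^kR_0$, $k\ge1$, contradicts (3.1). □

In the following lemma, the type 2 case is a version on the line of Volberg's theorem on the logarithmic integral [11], for a monotone majorant. Its proof uses Carleman's device of multiplying by an outer function. The type 3 case rests on moment determinacy for asymmetric weights, which is due to Volberg [12]. The route to it through cosine transforms is that of Sodin [10].

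**Lemma 3.3.** *If $\omega$ is regular of type $i$ and (C$i$) holds, then every flat $\lambda\in\mathcal M_\omega$ is zero.*

**Proof.** *Type 1.* Each $t$ satisfies $|t|\le a\tau_n$ for infinitely many $n$. Hence $\lambda^{\rm ft}\equiv0$.

For the other two types we may assume, after a reflection, that $I_-=\infty$.

*Type 2.* Flatness gives $|\lambda^{\rm ft}(t)|\lesssim e^{-m(t/a)/4}$ for $t>0$. Fix $b\in C_c^\infty(\mathbb R)$ and put $h:=\lambda*b\in\mathcal M_\omega$. Let $S,\eta>0$. By Lemma 3.1 and the monotonicity of $m$, there is $\mu_\eta\in C_c^\infty(0,\eta)$ with
$$0\le\mu_\eta(t)\le m(t/a)/4\quad(t>0),\qquad\int\mu_\eta=\pi S.$$
Define
$$g(u):=\frac{\mathbf 1\{u>0\}}\pi\int\mu_\eta(t)e^{itu}dt,\qquad q:=\sum_{r\ge1}\frac{g^{*r}}{r!}.$$
Both functions are integrable, and $\operatorname{Re}g^{\rm ft}=\mu_\eta$. The Fourier transform of the continuous function $h+h*q$ is $h^{\rm ft}\exp\{g^{\rm ft}\}$, whose modulus is $\lesssim|b^{\rm ft}|$. Since $h$ is bounded, Fourier inversion gives
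$$\|h*q\|_\infty\le C, \tag{3.2}$$
where $C$ depends neither on $S$ nor on $\eta$.

We have $|g|\le S$, and $g(u)\to S$ for $u>0$ as $\eta\to0$. Hence $g^{*r}(u)$ is bounded in modulus by $S^ru^{r-1}/(r-1)!$ and converges to this value. Consequently $|q(u)|\le SB(Su)$ and $q(u)\to SB(Su)$ for $u>0$, where
$$B(z):=\sum_{r\ge0}\frac{z^r}{r!(r+1)!},\qquad B(z^2/4)=\frac2\pi\int_{-1}^1\sqrt{1-s^2}\,e^{sz}ds.$$
The integral formula shows that $|B(z^2/4)|\le e^{|\operatorname{Re}z|}$. For fixed $\xi\in\mathbb R$, the function
$$G(v):=\int_0^\infty h(\xi-u)B(v^2u/4)\,du$$
is therefore entire and obeys the growth bound of Lemma 3.2, with $\omega_0=\omega_-$ and $d\rho=|h(\xi-u)|du$.

For real $v\ne0$, take $S=v^2/4$ and let $\eta\to0$ in (3.2). Dominated convergence gives $|v^2G(v)|\le4C$. By Lemma 3.2, $G$ is constant, and the constant must be zero. Thus $\int_{-\infty}^\xi h=G(0)=0$ for all $\xi$, so $h=0$. Since $b$ was arbitrary, $\lambda=0$.

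*Type 3.* Here $J_+=\infty$. Take $c>0$ with $\int e^{\omega(cx)}d|\lambda|<\infty$ and put $\psi(s):=\min\{\omega_+(cs^2),s\}$. By regularity, $\psi$ eventually coincides with one of these two functions. Hence $\int_1^\infty\psi(s)s^{-2}ds=\infty$, and $\psi(s)/s^{3/4}$ is eventually nondecreasing.

Let $s_r$ be the least solution of $\psi(s)=r$. Then $s_r\ge r$ and
$$\sum_{r\ge1}\frac1{s_r}=\int_0^\infty\lfloor\psi(s)\rfloor s^{-2}ds=\infty.$$
For large $r$ and $s\ge s_r$ we have $\psi(s)\ge r(s/s_r)^{3/4}\ge r\ln(s/s_r)$. So $s^r\le s_r^re^{\psi(s)}$ for all $s\ge0$, and
$$\int_{[0,\infty)}x^{r/2}\,d|\lambda|(x)\lesssim s_r^r. \tag{3.3}$$
Together with the first assertion of Lemma 3.2, this shows that all moments of $\lambda$ exist.

These moments all vanish. Indeed, flatness gives $\lambda^{\rm ft}(0)=0$. If $r\ge1$ were the order of the first nonzero moment, then $|\lambda^{\rm ft}(t)|\gtrsim t^r$ on some interval $[0,t_0]$. Flatness would give $\min\{a\tau_n,t_0\}^r\lesssim n^{-1/4}$, which contradicts (C3).

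Now set
$$G_+(v):=\int_{[0,\infty)}\cos(v\sqrt x)\,d\lambda(x),\qquad G_-(v):=\int_{(-\infty,0)}\cosh(v\sqrt{-x})\,d\lambda(x).$$
By (3.3), $|G_+^{(r)}|\lesssim s_r^r$ on $\mathbb R$. Since $G_-$ is entire, $|G_-^{(r)}|\lesssim r!\le s_r^r$ on each compact interval. The sum $G_++G_-$ is even, and its derivative of order $2r$ at the origin is $(-1)^r\int x^rd\lambda=0$. By (F2), $G_-=-G_+$ on $\mathbb R$.

Thus $G_-$ is bounded on $\mathbb R$, and it is constant by Lemma 3.2. The cosine transforms $G_+(v)$ and $G_-(iv)$ are then both constant, so $\lambda$ is concentrated at the origin. Its total mass is zero, and hence $\lambda=0$. □

For the converse we need Ingham's construction [13], in a form that survives a quadratic change of variable. The change of variable is handled as in [9, Section 8.4].

**Lemma 3.4.** *Let $N:[0,\infty)\to[0,\infty)$ be nondecreasing, with $N(y)\ge\sqrt y$ and $\int_1^\infty N(y)y^{-2}dy<\infty$. There are $A\ge1$ and a nonzero real $\gamma\in C^\infty(\mathbb R)$, supported in $[1,2]$, such that $\gamma$ and $\gamma_1(w):=\mathbf 1\{w>0\}\gamma(\sqrt w)/\sqrt w$ satisfy*
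$$|\gamma^{\rm ft}(y)|+|\gamma_1^{\rm ft}(y)|\lesssim e^{-N(|y|/A)}.$$

**Proof.** Put $y_r:=\inf\{y\ge1:N(y)\ge r\}$. Then $\Sigma:=\sum_{r\ge1}1/y_r\le\int_1^\infty N(y)y^{-2}dy<\infty$, and $r/y_r\le\Sigma$. Take $\gamma$ from (F1).

The Taylor polynomial of $\gamma$ of order $r$ at $v_0\in[1,2]$ has modulus at most $C\exp\{Cy_r|z-v_0|\}$ for complex $z$. In computing $\gamma_1^{(r)}(v_0^2)$ we may replace $\gamma$ by this polynomial. On the circle $|w-v_0^2|=r/(2\Sigma y_r)\le1/2$ we have $|\sqrt w-v_0|\le|w-v_0^2|$. Cauchy's estimate gives
$$|\gamma_1^{(r)}(v_0^2)|\lesssim r!\,(2\Sigma y_r/r)^re^{Cr/(2\Sigma)}.$$
Thus $|\gamma^{(r)}|+|\gamma_1^{(r)}|\lesssim(C'y_r)^r$ for some $C'\ge1$, and both Fourier transforms are $\lesssim(C'y_r/|y|)^r$ in modulus.

Let $A:=eC'$. For $|y|\ge A$ choose $r=\lfloor N(|y|/A)\rfloor$. Then $y_r\le|y|/A$, and the claim follows. For $|y|<A$ it is trivial. □

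**Lemma 3.5.** *Suppose that $\omega$ has type $i$ and (C$i$) fails. For each $\nu>0$ there is a nonzero bounded real function $h\in\mathcal M_\omega$ with $\int|xh(x)|dx<\infty$ and*
$$\sup_{|t|\le\tau_n}|h^{\rm ft}(t)|\lesssim n^{-\nu}. \tag{3.4}$$
*It can be chosen with support in $[0,\infty)$ for type 2 with $I_-=\infty$, and with support in $[0,1]$ for type 3.*

**Proof.** It suffices to obtain the bound for $|t|\le c\tau_n$ with some $0<c\le1$, and then to replace $h(x)$ by $h(x/c)$.

*Type 1.* Apply Lemma 3.4 to $N(y)=\sqrt y+\omega_-(y)+\omega_+(y)$, and put
$$\Gamma(s):=\int\gamma(v)\cos(vs)\,dv. \tag{3.5}$$
Then $|\Gamma(s)|\lesssim e^{-N(|s|/A)}$, and $\Gamma^{\rm ft}$ vanishes on $[-1,1]$. Since $\tau_n$ is bounded, $h=\Gamma$ works.

*Type 2.* Assume that $I_-=\infty$, so that $J_+<\infty$. By Lemma 3.1, the function
$$N(y):=\sqrt y+\omega_+(y^2)+\nu\,m(1/y),\qquad N(0):=0,$$
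satisfies the assumptions of Lemma 3.4. Define $\Gamma$ by (3.5). As in Stieltjes' moment problem, let $\lambda$ be the image of the measure $\Gamma(s)ds$ on $\mathbb R$ under $s\mapsto s^2$. Since $\Gamma$ is even and nonzero, $\lambda$ is a nonzero measure on $[0,\infty)$. The decay of $\Gamma$ gives
$$\int(1+x)e^{\omega_+(x/A^2)}d|\lambda|(x)<\infty.$$

For $\operatorname{Re}z>0$, the Gaussian integral yields
$$\int e^{-zx}d\lambda(x)=\sqrt{\frac\pi z}\int\gamma(v)e^{-v^2/(4z)}dv=\frac12\sqrt{\frac\pi z}\int\gamma_1(w)e^{-w/(4z)}dw.$$
Letting $z\to it\ne0$, we obtain
$$|\lambda^{\rm ft}(t)|=\frac12\sqrt{\frac\pi{|t|}}\,\Big|\gamma_1^{\rm ft}\Big(-\frac1{4t}\Big)\Big|\lesssim e^{-\nu m(4A|t|)}.$$
Here the term $\sqrt y$ in $N$ absorbs the factor $|t|^{-1/2}$. For $0<|t|\le\tau_n/(4A)$ the right side is at most $n^{-\nu}$, and the bound extends to $t=0$ by continuity.

Take $h=\lambda*b$, where $b\in C_c^\infty(\mathbb R)$ is a density supported in $[0,1]$. This function is nonzero because the zeros of $b^{\rm ft}$ are isolated.

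*Type 3.* Now $\tau_n\lesssim n^{-\beta}$ for some $\beta>0$. With the same $b$, take $h=b^{(r)}$ for an integer $r\ge\nu/\beta$, and use $|h^{\rm ft}(t)|\le|t|^r$. □

## 4. Main Result

We can now state and prove the classification. Let $P_f$ be the law of the whole sequence $(Y_1,Y_2,\cdots)$ when $f_X=f$, and let $\operatorname{TV}(P,Q)$ be the supremum of $|P-Q|$ over all events.

**Theorem 4.1.** *Consider the model (1.1) with levels $0<\sigma_1\le\sigma_2\le\cdots$, and let $\omega$ be regular of type $i\in\{1,2,3\}$.*

*(a) If (1.2) and (C$i$) hold, there is a linear wavelet estimator of the form (2.3) such that, for all $1\le p<\infty$ and all $f_X\in\mathcal F_\omega\cap L^p(\mathbb R)$,*
$$\lim_{n\to\infty}E\|\hat f_n-f_X\|_p=0\qquad\text{and}\qquad\|\hat f_n-f_X\|_p\to0\ \text{ almost surely}.$$

*(b) If (1.3) holds and (C$i$) fails, then for every $\eta>0$ there are bounded densities $f_0,f_1\in\mathcal F_\omega$ with*
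$$f_0f_1=0\qquad\text{and}\qquad\operatorname{TV}(P_{f_0},P_{f_1})\le\eta.$$
*Consequently, for each $1\le p<\infty$, no estimator is $L^p$ consistent in probability on $\mathcal F_\omega\cap L^p(\mathbb R)$. Moreover, every sequence of estimators $\tilde f_n$ satisfies*
$$\sup_{f_X\in\mathcal F_\omega}\ \limsup_{n\to\infty}E\|\tilde f_n-f_X\|_1\ge1,$$
*which is the risk of the estimator $\tilde f_n\equiv0$.*

**Proof.** (a) Replace $\omega_\pm(x)$ by $\min\{\omega_\pm(x),x\}$. This can only enlarge $\mathcal F_\omega$. It preserves regularity and the type, because the minimum eventually coincides with $\omega_\pm(x)$ or with $x$. The new $\omega$ is finite, so the assertion follows from Lemmas 3.3 and 2.3.

(b) Put $\theta:=2\delta/(2\delta+1)$, and take $h$ from Lemma 3.5 with $\nu=2/\theta$. By (3.4), $\int h=0$. For $s\ge\max\{1,1/\sigma_1\}$ define
$$h_s(x):=sh(sx),\qquad d_n(x):=\sigma_n\,(h_s*f_{\varepsilon_n})(\sigma_nx).$$
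The moment condition in (1.3) gives $\int|x|^\delta|d_n(x)|dx\lesssim1$, uniformly in $n$ and $s$. Therefore $\|d_n\|_1\lesssim R^{1/2}\|d_n\|_2+R^{-\delta}$ for every $R>0$. Optimizing in $R$ yields
$$\|h_s*f_{\varepsilon_n}\|_1=\|d_n\|_1\lesssim\|d_n\|_2^\theta. \tag{4.1}$$
By Plancherel's formula and (1.3),
$$\|d_n\|_2^2\lesssim\int\Big|h^{\rm ft}\Big(\frac t{s\sigma_n}\Big)\Big|^2e^{-2c_1|t|^\alpha}dt\lesssim n^{-2\nu}+n^{-c_1s^\alpha}. \tag{4.2}$$
For the last step, split the integral at $|t|=s(\ln n)^{1/\alpha}$ and use (3.4) on the inner part.

Once $c_1s^\alpha\ge2\nu$, (4.1) and (4.2) give $\|h_s*f_{\varepsilon_n}\|_1\lesssim n^{-2}$, uniformly in $s$. For each fixed $n$, the integral in (4.2) tends to zero as $s\to\infty$, because $h^{\rm ft}(0)=0$. By dominated convergence,
$$\sum_{n\ge1}\|h_s*f_{\varepsilon_n}\|_1\longrightarrow0\qquad(s\to\infty).$$

Let $f_0$ and $f_1$ be the positive and negative parts of $2h_s/\|h\|_1$. They are bounded densities in $\mathcal F_\omega$, and $f_0f_1=0$. Total variation is subadditive over products, so for large $s$,
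$$\operatorname{TV}(P_{f_0},P_{f_1})\le\frac1{\|h\|_1}\sum_{n\ge1}\|h_s*f_{\varepsilon_n}\|_1\le\eta.$$

If $\tilde f_n$ were consistent at both densities, the events $\{\|\tilde f_n-f_0\|_p<\|f_0-f_1\|_p/2\}$ would have probability tending to one under $P_{f_0}$ and to zero under $P_{f_1}$. This is impossible when $\eta<1$.

Finally, $\|\tilde f_n-f_0\|_1+\|\tilde f_n-f_1\|_1\ge2$. Integrating against $\min\{P_{f_0},P_{f_1}\}$ shows that the two $L^1$ risks add up to at least $2(1-\eta)$ for every $n$. Since $\eta$ is arbitrary, the last assertion follows. □

**Remark 4.1.** The class of all densities corresponds to $\omega\equiv0$, which has type 1. The densities on $[0,\infty)$ lie in the type 2 class with $\omega_-(x)=x$ and $\omega_+\equiv0$. By Lemma 3.5, they include the pair $f_0,f_1$ constructed for that class, so (C2) is necessary and sufficient for them. In the same way, (C3) is necessary and sufficient for every subclass of a regular type 3 class that contains all densities on $[0,1]$. This justifies Example 1.2.

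**Remark 4.2.** Smoothness does not move the thresholds for $\mathcal F_\omega$. Convolving $f_0$ and $f_1$ with a density in $C_c^\infty(\mathbb R)$ gives two distinct members of $\mathcal F_\omega$ with bounded derivatives of all orders. It does not increase the total variation distance between the laws of the observations.

**Remark 4.3.** Arbitrary sequences of positive levels reduce to ordered ones. If $\sigma_l\to\infty$, rearrange the sequence in nondecreasing order, which does not affect the existence of a consistent estimator. Otherwise infinitely many errors satisfy (1.2) with one common level. Then (C1) holds for that subsequence, and part (a) applies to all densities.

**Remark 4.4.** The regularity of $\omega$ is used only in part (a). The weights in (2.2) solve a convex feasibility problem that does not involve the data. We prove that they exist, but we give no closed form for them and claim no rate of convergence.

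## 4. Conclusion

For severely ill-posed errors satisfying (1.2) and (1.3), we have found the exact range of noise levels under which a density with regularly restricted tails can be estimated consistently. The range depends on the tails only through the convergence of the integrals $I_\pm$ and $J_\pm$, and it is always given by one of (C1), (C2) and (C3). The criterion of Delaigle & Meister [2] remains sharp precisely when both $I_-$ and $I_+$ are finite. For a nonnegative variable and ordered levels, it is replaced by
$$\sum_{n\ge2}\frac{(\ln n)^{1/\alpha}}{n\,\sigma_n}=\infty.$$
In all three cases a linear wavelet estimator is consistent whenever any estimator is.
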